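\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,natbib,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Nb}{\mathcal{N}^{+}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Fnode}{F_{\mathrm{node}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Single Finite-Width Network Learns to Execute\\ Graph Algorithms Exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fetrat Qharabagh et al.\ (2026) proved that a graph neural network (GNN) can learn to execute any bounded-memory algorithm of the LOCAL model exactly. Their update function is a polynomially large ensemble of infinitely wide multi-layer perceptrons (MLPs). Their training set is quadratic in the maximum degree $D$, and their GNN needs a hand-built input encoder and a distance-two coloring of the graph. We remove all of these requirements. Suppose that each node of the algorithm uses $s$ bits of working memory. We train one two-layer ReLU network of width $\cO(s+\log D)$ on $\cO(s+\log D)$ examples, for polynomially many steps of gradient descent from a Gaussian initialization. With high probability, the resulting GNN is exact on all graphs of degree at most $D$, for any number of rounds. Dropping the coloring costs a polynomial factor in the number of GNN iterations. We also prove worst-case lower bounds that match the size of the network up to a constant factor, and the number of examples up to a constant factor and the additive $\log D$. The main step is a theorem about training: on one-hot inputs, gradient descent from a small first layer makes the network nearly linear on the entire nonnegative orthant.
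\end{abstract}

\section{Introduction}

A network that executes an algorithm feeds its output back to itself many times, and one wrong bit can spoil everything that follows. A small average error is therefore of little use. What is needed is a network that is correct on every valid input \citep{gyorgy2025}, together with a proof that training finds it.

\citet{deluca2025} gave such a proof for feedforward networks by training on the individual instructions of an algorithm. \citet{fetrat2026} carried the method over to graph neural networks (GNNs) and showed that every bounded-memory algorithm of the LOCAL model \citep{linial1992} can be learned exactly. Both results rest on the Neural Tangent Kernel (NTK), so they concern networks of infinite width, and both average many networks to suppress the noise left by initialization. For graphs of maximum degree $D$, the LOCAL theorem uses on the order of $D^2$ examples and $D^4$ networks even when states and messages are single bits. Its authors leave finite-width training and better scalability as open directions.

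In this work, we address both. We keep their message-passing layer and their two-layer ReLU network, and we analyze gradient descent directly. A single network suffices, and its width need only be linear in the number of features at a node. This number can in turn be reduced to $\cO(s+\log D)$, where $s$ is the working memory of the algorithm. In particular, an algorithm with $\cO(\log n)$ bits of memory per node is learned for \emph{all} graphs on at most $n$ nodes, whatever their degrees, from $\cO(\log n)$ examples by a network of width $\cO(\log n)$. The earlier construction uses $\Omega(n^2)$ examples for this class of graphs.

Our training differs from the earlier one in two ways. The labels are real vectors, and we use ordinary gradient descent with a small initial first layer in place of the NTK parametrization. We also show that the ensemble can be removed without leaving the NTK regime.

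\section{Related Work}

Our starting point is \citet{fetrat2026}, which builds on \citet{deluca2025} and on NTK theory \citep{jacot2018,lee2019}. From these two papers we take the architecture, the use of one-hot training inputs, and the division of the proof into a simulation and a learning statement. To our knowledge, their LOCAL theorem is the strongest previous guarantee that gradient training yields exact execution of general graph algorithms. Section~\ref{sec:results} compares the bounds.

Other guarantees take successful training as a hypothesis. \citet{nerem2025} and \citet{wittig2026} prove that a small regularized loss implies generalization to larger graphs. \citet{numeroso2026} proves that an exact dynamic program can be read from any sufficiently accurate min-aggregation network with nonnegative weights. \citet{papazov2026} extract finite-state controllers from trained models and verify them afterwards. These works use weaker supervision than we do, but they do not prove that gradient descent reaches the networks in question.

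On the optimization side, \citet{xu2021} show that the NTK predictor recovers a linear function from an orthogonal basis together with its negative. This is the closest precedent for our learning theorem, which holds at an explicit finite width and uses the basis alone. Gradient flow on orthogonal or nearly orthogonal inputs is analyzed for scalar outputs by \citet{boursier2022}, \citet{dana2025} and \citet{town2026}. We use a fact familiar from that literature: on orthogonal inputs, a neuron that turns off for an example stays off for it. We need in addition vector outputs, discrete steps, and an error bound away from the training set. Controlling the movement of weights through the scale of the problem is the idea behind lazy training \citep{chizat2019}.

Our simulation also has precedents, none of which involves training. Threshold networks simulate finite machines \citep{minsky1967}, and GNNs have been related to LOCAL \citep{loukas2020} and to threshold circuits \citep{grohe2023}. \citet{aamand2022} simulate color refinement with randomized GNNs of polylogarithmic size. \citet{rosenbluth2025} simulate general message-passing algorithms with recurrent GNNs whose features have growing bit length. We separate messages with a superimposed code \citep{kautz1964}, as is done in beeping networks \citep{davies2023}. The particular code is a form of the Chinese remainder sieve of \citet{eppstein2007}.

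\section{Background and Notation}
\label{sec:prelim}

Write $[n]=\{1,\dots,n\}$, $e_i$ for the $i$-th standard basis vector, and $\mathbf 1$ for the all-ones vector. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. The operations $z^+=\max(z,0)$, $z^-=\max(-z,0)$ and $|z|$ act entrywise. So does the step function $\Psi_H$, which is $1$ on $[0,\infty)$ and $0$ elsewhere. Graphs have $n$ nodes and degrees at most $D$, where $D\ge2$. The adjacency matrix $A$ includes self-loops, and $\Nb_u$ consists of $u$ and its neighbors.

\textbf{Distributed computation:} In a LOCAL algorithm with bounded memory, node $u$ has a state $h_u\in\{0,1\}^S$ and an outgoing message $h_{u\to}\in\{0,1\}^B$, with $S,B\geq1$. Their initial values are the input. Round $\ell$ performs
\[
\big(h_u^{(\ell)},h_{u\to}^{(\ell)}\big)=\mathrm{ALG}\Big(h_u^{(\ell-1)},\ \big\{\!\!\big\{h_{v\to}^{(\ell-1)}:v\in\Nb_u\big\}\!\!\big\}\Big),
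\]
where the second argument is a multiset. Any identifiers or edge attributes that the algorithm uses are part of its states and messages. We consider two ways of specifying $\mathrm{ALG}$ by a deterministic Turing machine. In both, $\tau$ bounds the number of steps per round, and constants in $\cO(\cdot)$ may depend on the transition table.

\textbf{Slot machines:} This is the model of \citet{fetrat2026}. Nodes are supplied with \emph{local IDs} in $[D^2+1]$, and nodes within distance two have different IDs. The machine has one tape of $m$ cells. Fixed parts of the tape hold the old state, the outputs, and $D^2+1$ message slots. Slot $j$ receives the message of the node in $\Nb_u$ with local ID $j$, if there is one, and $\mathrm{ALG}$ may depend on this arrangement. Note that $m\ge S+D^2B$.

\textbf{Read-only machines:} Here there are no local IDs. The received messages are listed in sorted order, between two end markers, on a two-way read-only tape. The machine starts with $h_u$ on a work tape and halts with the new state and message at the beginning of that tape. It uses at most $s\ge S+B$ work cells. Its input head starts on the left marker and passes from one entry of the list to another at most $p$ times, where $1\le p\le\tau$. Every algorithm has such a machine. As usual in space complexity, the input is not counted in $s$.

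\section{The Neural Network Architecture}
\label{sec:architecture}

Node features form the rows of $X\in\RR^{n\times k}$. The $k$ coordinates are split into a computation section and a message section, with coordinate projectors $P_C$ and $P_M$. One iteration of the GNN is
\begin{equation}\label{eq:gnn}
F_{\mathrm{GNN}}(X)=\Fnode(X)P_C+A\,\Fnode(X)P_M,\qquad
\Fnode(x)=\Psi_H(\Phi(x)),\qquad \Phi(x)=W_2\relu(W_1x),
\end{equation}
where $\Fnode$ acts on each row and the MLP $\Phi$ has $w$ hidden units. \citet{fetrat2026} use the same layer with $\Fnode=\Psi_H\circ\hat\mu_K\circ\Psi_{\mathrm{Enc}}$, where $\hat\mu_K$ is the mean of $K$ MLPs and $\Psi_{\mathrm{Enc}}$ is an encoder built for the algorithm. Equation~\eqref{eq:gnn} is the case of $K=1$ and the identity encoder.

\textbf{Initialization:} All weights are independent. Entries of $W_2$ have law $\mathcal N(0,1/w)$, and entries of $W_1$ have law $\mathcal N(0,\alpha^2/w)$, where $\alpha$ will be inverse polynomial.

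\textbf{Training:} Both matrices are trained by full-batch gradient descent, with one constant step size $\eta$, on the loss $\frac12\sum_{(x,y)\in\mathcal D}\|\Phi(x)-y\|^2$. We take $\relu'(0)=0$. The dataset $\mathcal D$ contains no graphs.

\section{Learnability of LOCAL Model}
\label{sec:local}

We state the main result informally here. Theorem~\ref{thm:main} is the formal version.

\begin{theorem}[Exact learning of LOCAL with one finite network (Informal)]\label{thm:informal}
For every LOCAL algorithm with bounded memory and every degree bound $D$, there is a dataset of $k$ examples with the following property. Train one MLP of width $\cO(k+\log(1/\delta))$ on it for $\poly(k,D)$ steps. With probability at least $1-\delta$, the GNN~\eqref{eq:gnn} executes the algorithm exactly on all graphs of degree at most $D$, on all inputs, and for any number of rounds.
\begin{enumerate}
\item[(a)] For a slot machine, $k=\cO(m)$ and a round takes $\cO(\tau)$ iterations.
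\item[(b)] For a read-only machine, $k=\cO(s+\log D)$, no local IDs are used, and a round takes $\cO((\tau+pD^2B^2)\log(DB))$ iterations.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline]
We pass through the \emph{graph threshold framework}, in which each node applies $x\mapsto\Psi_H(Mx)$ for an integer matrix $M$, after which the message sections are summed.

\textbf{Simulation of LOCAL by the graph threshold framework.} The framework can run a clocked circuit with a constant number of coordinates per gate and register bit. This gives the simulation for (a). For (b), a node never stores all of its incoming messages. During a round, all nodes cycle through the pairs $(q,a)$ with $a<q=\cO(DB)$, and a node transmits exactly when its message is congruent to $a$ modulo $q$. For each message in a neighborhood, there is a pair at which no different message is transmitted. The receiver recognizes this event from the sums and reads off the message and its multiplicity. It can thus fetch the next entry of its input tape whenever it needs to.

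\textbf{GNN learnability of the graph threshold framework.} We train on examples $(e_i,y_i)$, where the $y_i$ are the columns of a shifted and scaled copy $Y$ of $M$. An entry of $W_1$ receives no gradient once it is nonpositive. Hence the negative entries of $W_1$ are no larger than their initial values or one gradient step. For $x\ge0$ this gives
\[
\Phi(x)\approx W_2W_1^+x=\sum_i x_i\Phi(e_i),
\]
so fitting the examples determines the network on the whole orthant. The harder part is to show that the examples are fitted at width $\cO(k)$, although neurons keep switching off for good. For each example we identify, at initialization, about a quarter of the neurons that should survive. We then show that the exceptions are few and carry small gradients. Together these two facts make the error they cause smaller than the error that caused them, which closes an induction over the training steps. The step function removes the remaining error in every iteration of the GNN.
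\end{proof}

\section{Results}
\label{sec:results}

We now give lower bounds and further consequences, all proved in Appendix~\ref{app:results}. Call a local function $f$ with values in $\{0,1\}^k$ \emph{$S$-rich} if, on some $S$ output coordinates, it takes all $2^S$ values. This holds whenever an arbitrary $S$-bit state is kept in fixed coordinates, as it is in our construction and in that of \citet{fetrat2026}.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\Fnode=\Psi_H\circ\hat\mu_K\circ\Psi_{\mathrm{Enc}}$, with any fixed encoder and $K$ MLPs of width $w$. Let $f$ be $S$-rich.
\begin{enumerate}
\item[(i)] If $\Fnode=f$, then $Kw\ge S$.
\item[(ii)] Suppose that each $W_2$ starts with i.i.d.\ centered Gaussian entries, independent of all other weights. Let the MLPs be trained by gradient descent on the squared loss over a fixed dataset $\mathcal D$, with any step size for each layer. If $\Pr[\Fnode(x)=f(x)]>1/2$ for each $x$, then $|\mathcal D|\ge S$.
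\item[(iii)] Suppose that the encoder is the identity and that all nodes start from one fixed vector. If the sequence of computation sections at a node determines the parity of its degree on all graphs of degree at most $D$, then $2^kk(Kw+1)\ge D$.
\end{enumerate}
\end{theorem}

An algorithm that only retains its state has $s=S+\cO(1)$, and the parity of the degree is computed with $s=\cO(1)$. For constant $\delta$, the bound $k+w=\cO(s+\log D)$ in Theorem~\ref{thm:informal}(b) is therefore tight in the worst case among GNNs~\eqref{eq:gnn} that keep the state in fixed coordinates. The number of examples is tight when $\log D=\cO(s)$.

Our learning theorem also applies to existing instruction sets. A \emph{template matching function} \citep{deluca2025} is given by $n_T$ templates, each a pattern on a block of input bits with a label in $\{0,1\}^k$. Its value is the OR of the labels of the matching templates. The associated encoder returns the normalized indicator vector of the matching templates. The earlier proofs require a bound on \emph{collisions}, that is, on how many templates write to the same bit. Ours does not.

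\begin{theorem}[Template matching]\label{thm:templates}
Let $f$ be any template matching function, and add one always-matching template to its encoder. There is a dataset of at most $n_T+1$ examples on which one MLP of width $\cO(k+\log(n_T/\delta))$, trained for $\poly(k,n_T)$ steps, satisfies $\Psi_H\circ\Phi\circ\Psi_{\mathrm{Enc}}=f$ on all inputs with probability at least $1-\delta$.
\end{theorem}

Thus every instruction set of \citet{fetrat2026} is learned by one network, with no change in the number of iterations. For constant $\delta$ and $l$-bit variables, the width is $\cO(lD^2)$ for their Bellman--Ford instructions and $\cO(lD^3)$ for their breadth-first and depth-first search. For their fourth algorithm, a direct construction comes within one example of the lower bound.

\begin{theorem}[Message Flooding]\label{thm:flooding}
With probability at least $1-\delta$, the GNN~\eqref{eq:gnn} learns to flood an $l$-bit message on all connected graphs of degree at most $D$, using $l+1$ examples, width $\cO(l+\log(1/\delta))$ and $\poly(l,D)$ training steps. On a graph of diameter $d_G$, the map $\Fnode$ returns the message at every node after $d_G$ iterations.
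\end{theorem}

Finally, the savings in ensemble size and dataset size do not depend on our choice of initialization. The next result combines our simulation with the observation of \citet{xu2021}.

\begin{theorem}[NTK regime]\label{thm:ntk}
In the infinite-width NTK model used by \citet{fetrat2026}, the execution guarantees of Theorem~\ref{thm:informal} hold with $K=1$, a dataset of $2k$ examples, and the encoder $x\mapsto x/\|x\|$.
\end{theorem}

\paragraph{Comparison with \citet{fetrat2026}.} The table lists the guarantees for $L$ rounds, a fixed transition table and a constant failure probability.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & Earlier theorem & Theorem~\ref{thm:informal}(a) & Theorem~\ref{thm:informal}(b)\\
\midrule
Number of MLPs & $\cO(m^2+m\log(n\tau L))$ & $1$ & $1$\\
Width & infinite & $\cO(m)$ & $\cO(s+\log D)$\\
Examples & $\cO(m)$ & $\cO(m)$ & $\cO(s+\log D)$\\
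Training steps & to convergence & $\poly(m)$ & $\poly(s,D)$\\
Iterations per round & $\tau+4$ & $\cO(\tau)$ & $\cO((\tau+pD^2B^2)\log(DB))$\\
Encoder & yes & no & no\\
Local IDs & yes & yes & no\\
\bottomrule
\end{tabular}
\end{center}

\textit{(a) Network size.} The middle column has the same hypotheses on the algorithm and the graph as the earlier theorem. It replaces the ensemble by one network of linear width. Applying Theorem~\ref{thm:templates} to the earlier templates does the same with exactly $\tau+4$ iterations per round, if the encoder is kept.

\textit{(b) Degree.} We always have $m\ge D^2B$. By contrast, $s=\cO(S+B+\log D)$ when a round computes a minimum, a sum, a median or a most frequent message. A machine that copies all of its messages to a work tape spends only $\cO(DB)$ cells on them.

\textit{(c) Graph size.} The earlier guarantee is stated for a given graph and a given number of rounds. Ours is one event, determined by the initialization, on which all executions are correct.

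\section{Limitations and Future Work}

As in the earlier work, the dataset is built from a known algorithm, so the results do not explain how to discover an algorithm from its inputs and outputs. The constant in the width bound is very large, and we report no experiments. In our regime the second layer moves little during training. We do not know whether linear width suffices when both layers start at the same scale. Finally, in part (b) the training time and the iterations per round remain polynomial in $D$. The best trade-off between feature dimension and iterations is open.

\begin{thebibliography}{99}\small
\bibitem[Aamand et~al.(2022)]{aamand2022} A.~Aamand, J.~Chen, P.~Indyk, S.~Narayanan, R.~Rubinfeld, N.~Schiefer, S.~Silwal, and T.~Wagner. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. In \emph{NeurIPS}, 2022.
\bibitem[Back de Luca et~al.(2025)]{deluca2025} A.~Back de Luca, G.~Giapitzakis, and K.~Fountoulakis. Learning to add, multiply, and execute algorithmic instructions exactly with neural networks. In \emph{NeurIPS}, 2025.
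\bibitem[Boursier et~al.(2022)]{boursier2022} E.~Boursier, L.~Pillaud-Vivien, and N.~Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. In \emph{NeurIPS}, 2022.
\bibitem[Chizat et~al.(2019)]{chizat2019} L.~Chizat, E.~Oyallon, and F.~Bach. On lazy training in differentiable programming. In \emph{NeurIPS}, 2019.
\bibitem[Dana et~al.(2025)]{dana2025} L.~Dana, F.~Bach, and L.~Pillaud-Vivien. Convergence of shallow ReLU networks on weakly interacting data. arXiv:2502.16977, 2025.
\bibitem[Davies(2023)]{davies2023} P.~Davies. Optimal message-passing with noisy beeps. arXiv:2303.15346, 2023.
\bibitem[Eppstein et~al.(2007)]{eppstein2007} D.~Eppstein, M.~Goodrich, and D.~Hirschberg. Improved combinatorial group testing algorithms for real-world problem sizes. \emph{SIAM Journal on Computing}, 2007.
\bibitem[Fetrat Qharabagh et~al.(2026)]{fetrat2026} M.~Fetrat Qharabagh, A.~Back de Luca, G.~Giapitzakis, and K.~Fountoulakis. Learning to execute graph algorithms exactly with graph neural networks. arXiv:2601.23207, 2026.
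\bibitem[Grohe(2023)]{grohe2023} M.~Grohe. The descriptive complexity of graph neural networks. arXiv:2303.04613, 2023.
\bibitem[Gy\"orgy et~al.(2025)]{gyorgy2025} A.~Gy\"orgy, T.~Lattimore, N.~Lazi\'c, and C.~Szepesv\'ari. Beyond statistical learning: Exact learning is essential for general intelligence. arXiv:2506.23908, 2025.
\bibitem[Jacot et~al.(2018)]{jacot2018} A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In \emph{NeurIPS}, 2018.
\bibitem[Kautz and Singleton(1964)]{kautz1964} W.~Kautz and R.~Singleton. Nonrandom binary superimposed codes. \emph{IEEE Transactions on Information Theory}, 1964.
\bibitem[Lee et~al.(2019)]{lee2019} J.~Lee, L.~Xiao, S.~Schoenholz, Y.~Bahri, R.~Novak, J.~Sohl-Dickstein, and J.~Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. In \emph{NeurIPS}, 2019.
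\bibitem[Linial(1992)]{linial1992} N.~Linial. Locality in distributed graph algorithms. \emph{SIAM Journal on Computing}, 1992.
\bibitem[Loukas(2020)]{loukas2020} A.~Loukas. What graph neural networks cannot learn: depth vs width. In \emph{ICLR}, 2020.
\bibitem[Minsky(1967)]{minsky1967} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem[Nair(1982)]{nair1982} M.~Nair. On Chebyshev-type inequalities for primes. \emph{American Mathematical Monthly}, 1982.
\bibitem[Nerem et~al.(2025)]{nerem2025} R.~Nerem, S.~Chen, S.~Dasgupta, and Y.~Wang. Graph neural networks extrapolate out-of-distribution for shortest paths. arXiv:2503.19173, 2025.
\bibitem[Ng(2004)]{ng2004} A.~Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. In \emph{ICML}, 2004.
\bibitem[Numeroso(2026)]{numeroso2026} D.~Numeroso. Approximate graph networks contain exact dynamic programs. arXiv:2612.44607, 2026.
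\bibitem[Papazov et~al.(2026)]{papazov2026} H.~Papazov, F.~D'Angelo, and N.~Flammarion. Differentiable exact learning. arXiv:2611.21486, 2026.
\bibitem[Rosenbluth and Grohe(2025)]{rosenbluth2025} E.~Rosenbluth and M.~Grohe. Repetition makes perfect: Recurrent graph neural networks match message passing limit. arXiv preprint, 2025.
\bibitem[Town et~al.(2026)]{town2026} J.~Town, E.~Boursier, B.~Lewis, M.~Englert, and R.~Lazic. Mildly overparameterized ReLU networks on orthogonal data: Incremental learning and implicit bias. arXiv:2605.27097, 2026.
\bibitem[Vershynin(2012)]{vershynin2012} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.
\bibitem[Wittig et~al.(2026)]{wittig2026} S.~Wittig, A.~Vasileiou, R.~Nerem, T.~Stoll, F.~Geerts, Y.~Wang, and C.~Morris. Which algorithms can graph neural networks learn? arXiv:2602.13106, 2026.
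\bibitem[Xu et~al.(2021)]{xu2021} K.~Xu, M.~Zhang, J.~Li, S.~Du, K.~Kawarabayashi, and S.~Jegelka. How neural networks extrapolate: From feedforward to graph neural networks. In \emph{ICLR}, 2021.
\end{thebibliography}

\appendix
\section*{Appendix}

Appendix~\ref{app:main} proves the main theorem. It defines the graph threshold framework, simulates LOCAL in it, analyzes gradient descent, and then combines the two parts. The analysis of gradient descent can be read on its own. Appendix~\ref{app:results} proves the results of Section~\ref{sec:results}.

\section{Proof of Theorem~\ref{thm:informal}: Learnability of LOCAL Model}
\label{app:main}

\subsection{Graph Threshold Framework}

An instance consists of a matrix $M\in\mathbb Z^{k\times k}$ whose first row is all ones, and a message section that does not contain the first coordinate. One iteration is
\[
X\mapsto f(X)P_C+Af(X)P_M,\qquad f(x)=\Psi_H(Mx).
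\]
Node vectors that start in
\[
\cX=\{x\in\{0,1,\dots,D+1\}^k:\ x_1=1\}
\]
remain in $\cX$. The first coordinate thus supplies a constant term to every row of $M$.

We program the framework through circuits. A \emph{node circuit} is an acyclic circuit, identical at all nodes, whose inputs are the bits of a \emph{register}. Each gate outputs $\Psi_H$ of an integer affine function of register bits and of the values of earlier gates. The coefficients of this function, including the constant, are its \emph{weights}. Gates are either ordinary or \emph{shared}. The value of an ordinary gate is its output. The value of a shared gate at $u$ is the sum of its outputs over $\Nb_u$. Each register bit $r_i$ has a designated ordinary gate $o_i$. In one \emph{cycle}, all nodes evaluate the circuit and replace every $r_i$ by $o_i$.

\begin{lemma}[Clocking]\label{lem:clock}
Consider a node circuit with $a$ register bits, $g$ gates, depth $\Delta\ge1$, and weights of absolute value at most $\omega\ge2$. There is an instance of the framework, with $k=3a+g+\Delta+3$ and $|M_{ij}|\le\omega$, that performs one cycle in every $\Delta+2$ iterations. Its initial node vector consists of the register and fixed bits.
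\end{lemma}

\begin{proof}
Use one coordinate for the constant, one for each gate, three coordinates $r_i,\mathrm{set}_i,\mathrm{clr}_i$ for each register bit, and clock coordinates $c_0,\dots,c_{\Delta+1}$. The shared gates form the message section. Each gate coordinate is updated by the formula of its gate. The other rules, with clock indices modulo $\Delta+2$, are
\begin{align*}
c_{j+1}&\gets\Psi_H(c_j-1), & r_i&\gets\Psi_H(r_i+\mathrm{set}_i-\mathrm{clr}_i-1),\\
\mathrm{set}_i&\gets\Psi_H(c_\Delta+o_i-2), & \mathrm{clr}_i&\gets\Psi_H(c_\Delta-o_i-1).
\end{align*}
Suppose that at time $0$ the only active clock bit is $c_0$ and all $\mathrm{set}_i,\mathrm{clr}_i$ are zero. The gate coordinates may be arbitrary. Among the times $0,\dots,\Delta+1$, the bit $c_\Delta$ is active only at time $\Delta$. So $\mathrm{set}_i=\mathrm{clr}_i=0$ at times $0,\dots,\Delta$ and at time $\Delta+2$, and the register is unchanged through time $\Delta+1$. By induction on $j$, each gate of depth $j$ has its correct value at all nodes at times $j,\dots,\Delta$. At time $\Delta+1$ we therefore have $\mathrm{set}_i=o_i$ and $\mathrm{clr}_i=1-o_i$. At time $\Delta+2$ we have $r_i=o_i$, and the conditions assumed at time $0$ hold again.
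\end{proof}

We use the following standard components. AND and OR of any number of possibly negated bits are single gates. Hence each operation in the list below has $\cO(\nu)$ gates, constant depth, and weights $\cO(\nu)$.
\begin{itemize}
\item Choosing one of a constant number of $\nu$-bit strings.
\item Incrementing a $\nu$-bit counter: a bit flips when all lower bits are one.
\item Comparing two $\nu$-bit numbers: the first is larger when it wins in some position and all higher positions agree.
\item One step of a fixed Turing machine on $\nu$ cells, where a halted machine stays as it is. Each cell holds a head bit and a one-hot symbol. The scanned symbols are ORs of ANDs, the transition table has constant size, and each cell is updated from the transition, itself and its two neighbors.
\end{itemize}
Addition and subtraction of $\nu$-bit numbers take $\cO(\nu)$ gates and depth $\cO(\nu)$ by ripple carry. Finally, the binary digits of a gate value $c<2^\nu$ are $b_j=\Psi_H(c-\sum_{i>j}2^ib_i-2^j)$ for $j=\nu-1,\dots,0$. This takes $\nu$ gates, depth $\nu$, and weights at most $2^\nu$.

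\subsection{Simulation of the LOCAL Model}

\begin{lemma}[Isolation]\label{lem:isolate}
Let $Z$ be a set of at most $D+1$ integers in $[0,2^b)$, and let $Q\ge\max(8,Db)$ be an integer. For each $z\in Z$ there is $q\in[Q]$ such that no other element of $Z$ is congruent to $z$ modulo $q$.
\end{lemma}

\begin{proof}
The product of $|z-z'|$ over $z'\in Z\setminus\{z\}$ is a positive integer smaller than $2^{Db}\le 2^Q$. \citet{nair1982} proved that $\operatorname{lcm}(1,\dots,Q)\ge2^Q$ for $Q\ge7$. So some $q\in[Q]$ does not divide the product, and this $q$ divides none of its factors.
\end{proof}

\begin{lemma}[Simulation]\label{lem:sim}
For every LOCAL algorithm as in Section~\ref{sec:prelim}, there are an instance of the framework and an integer $I$ with the following property. On every graph of degree at most $D$ and for every $\ell\geq0$, after $\ell I$ iterations, $S$ fixed coordinates of each node $u$ equal $h_u^{(\ell)}$. The initial vector of a node consists of its own input, in binary or one-hot form, and fixed bits. The parameters are as follows.
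\begin{enumerate}
\item[(a)] For a slot machine, $k=\cO(m)$, $|M_{ij}|=\cO(m)$ and $I=\cO(\tau)$. As in \citet{fetrat2026}, the input includes the local ID and the initial contents of the slots.
\item[(b)] For a read-only machine, $k=\cO(s+\log D)$, $|M_{ij}|=\cO(s+D)$ and $I=\cO((\tau+pD^2B^2)\log(DB))$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case we build a node circuit and apply Lemma~\ref{lem:clock}. A halting machine never repeats a configuration. We may therefore assume $\log\tau=\cO(m)$ in (a) and $\log\tau=\cO(s+\log D)$ in (b).

\medskip\noindent\textbf{Part (a).} Let $N$ be the least power of two greater than $\tau$. The register holds the configuration of the machine, the local ID in one-hot form, and a counter of cycles modulo $N$. In each of the first $N-1$ cycles of a round, the circuit performs one step of the machine. All machines have then halted.

For each slot $j$ and each bit in the encoding of the outgoing message, a shared gate computes the AND of this bit and the $j$-th ID bit. IDs in $\Nb_u$ are distinct. So the gate values for slot $j$ spell the message of the node with ID $j$, and they are all zero if there is no such node. In the last cycle, the circuit loads the initial configuration formed from these values and the new state. Thus $N$ cycles perform one round. The circuit has $\cO(m)$ register bits and gates, constant depth, and weights $\cO(m)$.

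\medskip\noindent\textbf{Part (b).} Prefix each message by $01$ and regard it as an integer with $b=B+2$ bits. Then $0$ and $2^b-1$ can represent the two end markers, each with multiplicity one. Let $Q$ be the least power of two with $Q\ge\max(8,Db)$.

\emph{Replacing the input tape by queries.} Let $\mathrm{next}(z)$ be the least received message or marker above $z$, together with its multiplicity. Define $\mathrm{prev}(z)$ symmetrically. We modify the machine so that it keeps three things on extra tapes: the entry $z$ under the input head, its multiplicity $\mu$, and the index $i\in[\mu]$ of the current copy. Initially $(z,\mu,i)=(0,1,1)$. Moves within an entry are made on the stored copy.

To pass to the entry on the right, the machine increments $i$ if $i<\mu$. Otherwise it queries $\mathrm{next}(z)$ and sets $i=1$. To pass to the left, it decrements $i$ if $i>1$. Otherwise it queries $\mathrm{prev}(z)$ and sets $i$ to the new multiplicity. The modified machine uses $\cO(s+\log D)$ cells, $\cO(\tau+p(B+\log D))$ steps, and at most $p$ queries.

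\emph{The register.} It holds the configuration of the modified machine, the node's outgoing message $z_u$, a residue $\varrho$, a candidate answer $(z^*,\mu^*)$, a listening flag, and a counter of cycles modulo $N$. Here $N\geq 2Q^2$ is a power of two chosen below. The flag and the counter start at zero, and $z_u$ stays fixed during a round. Read the lowest $\log_2(2Q^2)$ bits of the counter, from most to least significant, as a triple $(q-1,\varphi,a)$ with $q\in[Q]$, $\varphi\in\{0,1\}$ and $0\le a<Q$. A \emph{sweep} consists of $2Q^2$ consecutive cycles, starting when these bits are zero.

\emph{Sending.} Let $z_u[0],\dots,z_u[b-1]$ be the bits of $z_u$, most significant first. In a cycle with $\varphi=0$ and $a<b$, the circuit sets
\[
\varrho\gets(2\varrho+z_u[a])\bmod q,
\]
where the old $\varrho$ is read as zero if $a=0$. In other cycles $\varrho$ is kept. Selecting $z_u[a]$ takes $b$ AND gates and one OR gate, and the reduction takes one conditional subtraction. Since $b\le Q$, we have $\varrho=z_u\bmod q$ whenever $\varphi=1$.

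The node \emph{speaks} when $\varphi=1$ and $\varrho=a$. One shared gate indicates that the node speaks. For each $j$, another indicates that it speaks and $z_u[j]=1$. Denote the values of these gates by $c$ and $c_j$.

\emph{Decoding.} Call a cycle \emph{clean} at $u$ if $c\ge1$ and no $j$ satisfies both $c_j\ge1$ and $c-c_j\ge1$. This is tested with $\cO(b)$ gates. In a clean cycle, all speakers in $\Nb_u$ have the same message $z'$, whose bits are $\Psi_H(c_j-1)$. Whether a node speaks depends only on its message and the common counter. Hence all holders of $z'$ speak, and $c$ is exactly the multiplicity of $z'$. The circuit converts $c$ to binary. Conversely, by Lemma~\ref{lem:isolate}, each message held in $\Nb_u$ is decoded at least once in every sweep.

\emph{Answering a query.} When the machine makes a query about $z$, it is paused. At the next end of a sweep, the listening flag is set. The candidate is then initialized to the right marker for $\mathrm{next}$, or to the left marker for $\mathrm{prev}$. During the following sweep, a decoded pair $(z',c)$ replaces the candidate whenever $z'$ lies strictly between $z$ and $z^*$. After the last update of this sweep, the candidate is the correct answer. In the same cycle it is written to the extra tapes, the flag is cleared, and the machine is released. In every cycle in which it is not paused, the machine takes one step. Sending continues regardless of what the machine is doing, so queries at different nodes do not interfere.

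\emph{Ending a round.} A query takes at most two sweeps. Every machine therefore halts within a common bound of $\cO(\tau+pQ^2)$ cycles. Let $N$ be the least power of two that exceeds this bound and is at least $2Q^2$. In the last of the $N$ cycles, the circuit copies the new message to $z_u$ and loads the initial configuration for the new state. By induction, every $N$ cycles perform one round.

\emph{Size.} Since $B\le s$, both $\log Q$ and $\log N$ are $\cO(s+\log D)$. Apart from the $\cO(b)$ gates described explicitly, the circuit uses a constant number of the standard components. It thus has $\cO(s+\log D)$ register bits and gates, and weights $\cO(s+D)$. Only the arithmetic on $q$ and $\varrho$ and the conversion of $c$ have nonconstant depth, which is $\cO(\log Q)$. Lemma~\ref{lem:clock} gives $I=\cO(N\log Q)$, as claimed.
\end{proof}

\subsection{Gradient Descent Learns Linear Maps on the Nonnegative Orthant}

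In this subsection $W_1\in\RR^{w\times d}$ and $W_2\in\RR^{k\times w}$. We write $\Phi_t$ for the network after $t$ steps of the training procedure of Section~\ref{sec:architecture}.

\begin{theorem}[Linear extrapolation at linear width]\label{thm:gd}
There are absolute constants $C,\varepsilon>0$ such that the following holds. Let $Y\in\RR^{k\times d}$ have nonzero columns $y_1,\dots,y_d$, and let $\eta,\delta\in(0,1)$. Suppose that
\[
\sum_i\|y_i\|^2\le\frac{\varepsilon}{100},\qquad
0<\alpha\le\frac{\varepsilon\eta}{2}\min_i\|y_i\|,\qquad
w\ge C\big(k+\log(d/\delta)\big).
\]
Train on $\{(e_i,y_i):i\in[d]\}$. With probability at least $1-\delta$, for all $t\ge0$ and all $x\in[0,\infty)^d$,
\[
\|\Phi_t(x)-Yx\|\le\big(2e^{-\eta t/8}+120\eta\big)\sum_ix_i\|y_i\|.
\]
\end{theorem}

Fix $\gamma\in(0,800^{-2}]$ with $\gamma\ln(e/\gamma)\le800^{-2}$, and put
\[
\theta=\gamma^{3/2}/400,\qquad\varepsilon=\theta/300.
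\]
Write $U_t$ for $W_2$ at step $t$. For the example $(e_i,y)$, where $y=y_i$, let $z_t$ be column $i$ of $W_1$ at step $t$, and define
\[
r_t=y-U_tz_t^+,\qquad g_t=U_t^\top r_t,\qquad v=U_0^\top y,\qquad J=\{j\in[w]:z_0[j]>0,\ v[j]>0\}.
\]
We show the index $i$ only when summing over examples. The gradient steps are
\begin{equation}\label{eq:steps}
z_{t+1}[j]=\begin{cases}z_t[j]+\eta g_t[j]&\text{if }z_t[j]>0,\\ z_t[j]&\text{otherwise,}\end{cases}
\qquad\quad U_{t+1}=U_t+\eta\sum_i r_{i,t}\,(z_{i,t}^+)^\top .
\end{equation}
For $T\subseteq[w]$, let $\Pi_T$ be the projector onto the coordinates in $T$.

\begin{lemma}[Initialization]\label{lem:init}
For $C$ large enough, the following hold for all examples with probability at least $1-\delta$.
\begin{enumerate}
\item[(E1)] $\|U_0\|\le2$, and $\|U_0\Pi_T\|\le1/200$ for every $T$ with $|T|\le\gamma w$.
\item[(E2)] $\|U_0\Pi_JU_0^\top-\frac14I_k\|\le\varepsilon$.
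\item[(E3)] At most $\gamma w/2$ indices $j$ satisfy $|v[j]|\le\gamma\|y\|/(4\sqrt w)$.
\item[(E4)] $\|z_0\|\le\varepsilon\eta\|y\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following bound \citep[Corollary~5.35]{vershynin2012}. For $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix lie in $[\sqrt a-\sqrt b-\sigma,\ \sqrt a+\sqrt b+\sigma]$ with probability at least $1-2e^{-\sigma^2/2}$. Take $C$ so large that $\sqrt{k/w}\le\varepsilon/10$.

With $\sigma=\sqrt w/2$, the bound gives $\|U_0\|\le2$ and $\|z_0\|\le2\alpha$. The latter implies (E4).

For a fixed $T$ with $|T|\le\gamma w$, take $\sigma=\sqrt w/400$. Then $\|U_0\Pi_T\|\le\sqrt{k/w}+\sqrt\gamma+1/400\le1/200$, except with probability $2e^{-2w/800^2}$. There are at most $(e/\gamma)^{\gamma w}\le e^{w/800^2}$ such sets, which gives (E1).

For (E2), generate the columns of $U_0$ as $\chi_ju_j$, where $u_j\sim\mathcal N(0,I_k/w)$ and the $\chi_j$ are independent uniform signs. Almost surely all $u_j^\top y$ are nonzero. Given the $u_j$, each index then belongs to $J$ independently with probability $1/4$. So $J$ is independent of the $u_j$, and $U_0\Pi_JU_0^\top=\sum_{j\in J}u_ju_j^\top$. Hoeffding's inequality gives $\big||J|/w-1/4\big|\le\varepsilon/20$, and hence $\big|\sqrt{|J|/w}-1/2\big|\le\varepsilon/10$. Condition on such a $J$ and take $\sigma=\varepsilon\sqrt w/10$. The $k$ singular values of the matrix $(u_j)_{j\in J}$ are within $3\varepsilon/10$ of $1/2$, so their squares are within $\varepsilon$ of $1/4$.

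For (E3), the numbers $\sqrt w\,v[j]/\|y\|$ are independent standard Gaussians. Each lies in $[-\gamma/4,\gamma/4]$ with probability at most $\gamma/4$, and Hoeffding's inequality applies.

In total, the failure probability is $\cO(d)\,e^{-cw}$ for an absolute $c>0$. This is at most $\delta$ for large $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Assume (E1)--(E4). The rest of the proof is deterministic. Divide all vectors attached to an example by the norm of its label, so that $\|y\|=1$. This leaves the first rule in~\eqref{eq:steps} unchanged and puts a factor $\|y_i\|^2$ in the $i$-th term of the second. Set
\[
\kappa=1-\frac\eta4,\qquad\rho=1-\frac\eta8,\qquad\beta_t=\eta\sum_{n<t}\kappa^n=4(1-\kappa^t).
\]
The sequence $\beta_t$ increases, $\eta\le\beta_t\le4$ for $t\ge1$, and $\eta\sum_{n\ge0}\rho^n=8$. Define $\phi_t$ by
\[
r_{t+1}=\kappa r_t+\eta\phi_t .
\]
We prove by induction on $t$ that, for all examples,
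\begin{equation}\label{eq:induction}
\|\phi_t\|\le\theta\rho^t\qquad\text{and}\qquad\|U_{t+1}-U_t\|\le\varepsilon\eta\rho^t .
\end{equation}
Fix $t\ge0$ and assume~\eqref{eq:induction} for all smaller indices.

\medskip\noindent\emph{Step 1: the trajectory up to time $t$.} Let $n\le t$. Summing the second bound gives
\begin{equation}\label{eq:drift}
\|U_n-U_0\|\le8\varepsilon(1-\rho^n)\le2\varepsilon\beta_n\le8\varepsilon,\qquad\|U_n\|\le3.
\end{equation}
Unrolling the recursion for the residual gives
\[
r_n-\kappa^ny=-\kappa^nU_0z_0^++\eta\sum_{l<n}\kappa^{n-1-l}\phi_l .
\]
We have $\eta\sum_{l<n}\kappa^{n-1-l}\rho^l=8(\rho^n-\kappa^n)\le8\rho^n(1-\kappa^n)=2\beta_n\rho^n$. By (E1) and (E4),
\begin{equation}\label{eq:residual}
\|r_n-\kappa^ny\|\le2\varepsilon\eta\rho^n+2\theta\beta_n\rho^n\le3\theta\beta_{n+1}\rho^n .
\end{equation}
Together with~\eqref{eq:steps} and~\eqref{eq:drift}, this yields
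\begin{equation}\label{eq:crude}
\|r_n\|\le2\rho^n,\qquad\|g_n\|\le6\rho^n,\qquad\|z_n\|,\ \|z_{n+1}\|\le49 .
\end{equation}
Let $a_n=g_n-\kappa^nv=U_0^\top(r_n-\kappa^ny)+(U_n-U_0)^\top r_n$. By~\eqref{eq:drift}--\eqref{eq:crude},
\begin{equation}\label{eq:deviation}
\|a_n\|\le(6\theta+4\varepsilon)\beta_{n+1}\rho^n\le7\theta\beta_{n+1}\rho^n .
\end{equation}
Since~\eqref{eq:crude} holds for every example,
\[
\|U_{t+1}-U_t\|\le98\,\eta\rho^t\sum_i\|y_i\|^2\le\varepsilon\eta\rho^t ,
\]
where the $y_i$ are the original labels. This is the second half of~\eqref{eq:induction}.

\medskip\noindent\emph{Step 2: the exceptional neurons.} Define
\[
\zeta=\frac{|z_0|}{\eta}+\sum_{n\le t}\frac{\eta}{\beta_{n+1}}\,|a_n|\ \in\RR^w,\qquad T=\{j:|v[j]|\le\zeta[j]\}.
\]
By (E4) and~\eqref{eq:deviation}, $\|\zeta\|\le\varepsilon+56\theta\le57\theta$. An index of $T$ that is not counted in (E3) has $\zeta[j]>\gamma/(4\sqrt w)$. Hence
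\begin{equation}\label{eq:T}
|T|\le\frac{\gamma w}{2}+\frac{16w(57\theta)^2}{\gamma^2}\le\gamma w,\qquad
\|\Pi_Tg_t\|\le\kappa^t\|\zeta\|+\|a_t\|\le85\,\theta\rho^t .
\end{equation}

Now let $j\notin T$. If $1\le n\le t+1$ and $z_0[j],\dots,z_{n-1}[j]$ are all positive, then
\[
\big|z_n[j]-\beta_nv[j]\big|=\Big|z_0[j]+\eta\sum_{l<n}a_l[j]\Big|\le\beta_n\zeta[j]<\beta_n|v[j]| ,
\]
because $\beta_n\ge\eta$ and $\beta_n\ge\beta_{l+1}$ for $l<n$. So $z_n[j]$ has the sign of $v[j]$, which is nonzero. There are thus three cases for $j\notin T$.
\begin{itemize}
\item If $j\in J$, then $z_n[j]>0$ for all $n\le t+1$.
\item If $z_0[j]>0$ and $v[j]<0$, then $z_n[j]=z_1[j]<0$ for all $n\ge1$.
\item If $z_0[j]\le0$, then the coordinate never moves.
\end{itemize}
Define $\xi$ by
\[
z_{t+1}^+-z_t^+=\eta\,(\Pi_Jg_t+\xi).
\]
For $j\notin T$, the three cases give $\xi[j]=0$ if $t\ge1$, and $|\xi[j]|\le|z_0[j]|/\eta$ if $t=0$. For $j\in T$, both $(z_{t+1}^+-z_t^+)[j]/\eta$ and $(\Pi_Jg_t)[j]$ lie between $0$ and $g_t[j]$, so $|\xi[j]|\le|g_t[j]|$. From (E1), (E4) and~\eqref{eq:T} we obtain
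\begin{equation}\label{eq:xi}
\|U_0\xi\|\le\Big(\frac{85}{200}\,\theta+2\varepsilon\Big)\rho^t .
\end{equation}

\medskip\noindent\emph{Step 3: closing the induction.} We have $r_{t+1}-r_t=-U_t(z_{t+1}^+-z_t^+)-(U_{t+1}-U_t)z_{t+1}^+$. Therefore
\begin{align*}
\phi_t={}&\big(\tfrac14I_k-U_0\Pi_JU_0^\top\big)r_t-U_0\Pi_J(U_t-U_0)^\top r_t\\
&-(U_t-U_0)\frac{z_{t+1}^+-z_t^+}{\eta}-\frac{U_{t+1}-U_t}{\eta}\,z_{t+1}^+-U_0\xi .
\end{align*}
By (E1), (E2) and Step 1, the first four terms have norms at most $2\varepsilon\rho^t$, $32\varepsilon\rho^t$, $48\varepsilon\rho^t$ and $49\varepsilon\rho^t$. Adding~\eqref{eq:xi},
\[
\|\phi_t\|\le\Big(\frac{85}{200}+\frac{133}{300}\Big)\theta\rho^t\le\theta\rho^t .
\]
So~\eqref{eq:induction}, and with it~\eqref{eq:drift} and~\eqref{eq:crude}, holds at all times.

\medskip\noindent\emph{Step 4: the negative weights stay small.} A coordinate of $z$ stops moving as soon as it is nonpositive. Hence
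\[
z_t^-[j]\le|z_0[j]|+\eta\sup_n|g_n[j]|\le|z_0[j]|+\eta|g_0[j]|+\eta\sum_{n\ge0}\big|g_{n+1}[j]-g_n[j]\big| .
\]
We have $\|r_{n+1}-r_n\|=\eta\|\phi_n-r_n/4\|\le\eta\rho^n$, and so
\[
\|g_{n+1}-g_n\|\le\|U_{n+1}\|\,\|r_{n+1}-r_n\|+\|U_{n+1}-U_n\|\,\|r_n\|\le4\eta\rho^n .
\]
The triangle inequality now gives $\|z_t^-\|\le(\varepsilon+6+32)\eta\le40\eta$.

\medskip\noindent\emph{Step 5: extrapolation.} Return to the original scale, let $W$ be the first layer at step $t$, and let $x\ge0$. Then $\relu(W^+x)=W^+x$. Since $\relu$ is $1$-Lipschitz, $\|\relu(Wx)-W^+x\|\le\|W^-x\|$. Also $U_tW^+x-Yx=-\sum_ix_ir_{i,t}$. Thus
\[
\|\Phi_t(x)-Yx\|\le\sum_ix_i\big(3\|z_{i,t}^-\|+\|r_{i,t}\|\big)\le(120\eta+2\rho^t)\sum_ix_i\|y_i\| ,
\]
and $\rho^t\le e^{-\eta t/8}$.
\end{proof}

\begin{corollary}[Exact signs]\label{cor:signs}
Let $H\in\RR^{k\times d}$ have columns of norm at least $1/2$. Let $\mathcal Z\subseteq[0,b]^d$, with $b\ge1$, be such that every entry of $Hx$ has absolute value at least $1/2$ for all $x\in\mathcal Z$. Put
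\[
R=b\sum_i\|He_i\|,\qquad\lambda=\frac{\sqrt\varepsilon}{10R},\qquad\eta=\frac1{500R},\qquad\alpha=\frac{\varepsilon\eta\lambda}{4},\qquad t_0=\lceil4000R\ln(8R)\rceil .
\]
Train an MLP of width $w\ge C(k+\log(d/\delta))$ on $\{(e_i,\lambda He_i):i\in[d]\}$. With probability at least $1-\delta$, we have $\Psi_H(\Phi_t(x))=\Psi_H(Hx)$ for all $t\ge t_0$ and all $x\in\mathcal Z$.
\end{corollary}

\begin{proof}
The labels have norm at least $\lambda/2$, and their squared norms sum to at most $\lambda^2R^2=\varepsilon/100$. So Theorem~\ref{thm:gd} applies with $Y=\lambda H$. For $t\ge t_0$ and $x\in\mathcal Z$ it gives
\[
\|\Phi_t(x)-\lambda Hx\|\le\Big(\frac1{4R}+\frac{120}{500R}\Big)\lambda R<\frac\lambda2 .
\]
Every entry of $\lambda Hx$ has absolute value at least $\lambda/2$, so the signs agree.
\end{proof}

\subsection{The GNN in Equation~\eqref{eq:gnn} can Learn LOCAL}

\begin{theorem}[Exact learning of LOCAL with one finite network]\label{thm:main}
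Fix $D\ge2$, $\delta\in(0,1)$, and a LOCAL algorithm as in Section~\ref{sec:prelim}. There are integers $k$ and $I$ with
\begin{enumerate}
\item[(a)] $k=\cO(m)$ and $I=\cO(\tau)$, if the algorithm is given by a slot machine;
\item[(b)] $k=\cO(s+\log D)$ and $I=\cO((\tau+pD^2B^2)\log(DB))$, if it is given by a read-only machine;
\end{enumerate}
a dataset of $k$ examples in $\RR^k\times\RR^k$; and parameters with $\alpha^{-1},\eta^{-1},t_0\le\poly(k,D)$, such that the following holds. Train one MLP of any width $w\ge C(k+\log(k/\delta))$ as in Section~\ref{sec:architecture}, for any number $t\ge t_0$ of steps. Initialize the node features as in Lemma~\ref{lem:sim}. With probability at least $1-\delta$, simultaneously for all graphs of degree at most $D$, all inputs and all $\ell\ge0$, the state $h_u^{(\ell)}$ appears in $S$ fixed coordinates of each node $u$ after $\ell I$ iterations of the GNN~\eqref{eq:gnn}.
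\end{theorem}

\begin{proof}
Take $M$, $k$, $I$ and the message section from Lemma~\ref{lem:sim}, and put
\begin{equation}\label{eq:H}
H=M+\tfrac12\mathbf 1e_1^\top .
\end{equation}
For $x\in\cX$ we have $Hx=Mx+\frac12\mathbf 1$, and $Mx$ is an integer vector. So every entry of $Hx$ has absolute value at least $1/2$, and $\Psi_H(Hx)=\Psi_H(Mx)$. Every column of $H$ has norm at least one, because the first row of $M$ is all ones.

Apply Corollary~\ref{cor:signs} with $d=k$, $\mathcal Z=\cX$ and $b=D+1$. By the bounds on the entries of $M$, we have $R\le\poly(k,D)$, which gives the bounds on $\alpha^{-1}$, $\eta^{-1}$ and $t_0$. With probability at least $1-\delta$, the map $\Fnode$ equals $x\mapsto\Psi_H(Mx)$ on all of $\cX$. This event does not refer to any graph. On it, each iteration of the GNN equals an iteration of the framework, since node vectors stay in $\cX$. Lemma~\ref{lem:sim} completes the proof.
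\end{proof}

\section{Proof of Theorems \ref{thm:lower}--\ref{thm:ntk}}
\label{app:results}

\subsection{Lower Bounds}

Part (i) is the usual dimension argument for halfspaces. Part (ii) applies rotational invariance, in the spirit of \citet{ng2004}, to the output space. Part (iii) counts linear pieces.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first claim that a subspace $Z\subseteq\RR^k$ has dimension at least $S$ if $\Psi_H(Z)$ contains every value of $f$. Otherwise some nonzero vector $v$, supported on the $S$ distinguished coordinates, is orthogonal to $Z$. We may assume that $v$ has a negative entry. Since $f$ is $S$-rich, some $z\in Z$ has $z_j\ge0$ where $v_j>0$ and $z_j<0$ where $v_j<0$. Then $v^\top z>0$, a contradiction.

(i) All values of $\hat\mu_K$ lie in the span of the $Kw$ columns of the second-layer matrices. Apply the claim to this span.

(ii) Let $Z$ be the span of the labels, $P$ the orthogonal projector onto $Z$, and $O=2P-I_k$. The matrix $O$ is orthogonal and fixes every label. Replacing $(W_1,W_2)$ by $(W_1,OW_2)$ multiplies every residual by $O$. This leaves the gradient for $W_1$ unchanged and multiplies the gradient for $W_2$ by $O$. So the replacement commutes with training. It also preserves the law of the initialization.

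Fix an input $x$ and let $z=\hat\mu_K(\Psi_{\mathrm{Enc}}(x))$ after training. Making the replacement in all $K$ networks shows that $z$ and $Oz$ have the same law. Each lies in the convex set $\Psi_H^{-1}(f(x))$ with probability above $1/2$, so for some outcome both do. Their midpoint $Pz$ then lies both in this set and in $Z$. As $x$ was arbitrary, the claim gives $|\mathcal D|\ge\dim Z\ge S$.

(iii) Run the GNN on the complete graph with $c\in[D+1]$ nodes. In each iteration, $\Fnode$ has the same output $z\in\{0,1\}^k$ at all nodes. The first output does not depend on $c$, and later outputs are obtained by iterating
\[
G_c(z)=\Psi_H\big(\hat\mu_K(P_Cz+c\,P_Mz)\big).
\]
If $G_c=G_{c+1}$ as maps on $\{0,1\}^k$, then the computation sections on the two graphs agree forever, although the degrees have different parity. So $G_c\ne G_{c+1}$ for every $c\in[D]$.

Now fix $z$ and an output coordinate, and let $c$ be real. The argument of $\Psi_H$ is continuous and piecewise affine in $c$, with at most $Kw+1$ pieces. On each closed piece the output bit is monotone, so it changes at most $Kw+1$ times in total. Summing over $z$ and the coordinates gives $D\le2^kk(Kw+1)$.
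\end{proof}

\subsection{Template Matching}

\begin{proof}[Proof of Theorem~\ref{thm:templates}]
Discard templates with label zero, since they do not affect $f$. Let the columns of $H$ be the remaining labels, followed by $-\frac12\mathbf 1$ for the added template. Let $\chi$ be the indicator vector of the templates that match an input $x$. Then $(H\chi)_j+\frac12$ is the number of original matching templates whose label has bit $j$ set. So $|(H\chi)_j|\ge1/2$ and $\Psi_H(H\chi)=f(x)$. Apply Corollary~\ref{cor:signs} with $b=1$, for which $R\le(n_T+1)\sqrt k$. Normalizing $\chi$ changes no sign, because $\Phi$ is positively homogeneous.
\end{proof}

\subsection{Message Flooding}

\begin{proof}[Proof of Theorem~\ref{thm:flooding}]
Take $k=l+1$, let coordinates $2,\dots,l+1$ form the message section, and use the rule $x_j\gets\Psi_H(x_j-x_1)$ on them. The source starts with the message in these coordinates, and other nodes start with zeros. By induction on $t$, after $t$ iterations a node has $x_j\ge1$ exactly when the corresponding message bit is one and the node is within distance $t$ of the source. After $d_G$ iterations the local function therefore returns the message everywhere. The matrix of this rule has entries in $\{-1,0,1\}$, and it is learned as in the proof of Theorem~\ref{thm:main}.
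\end{proof}

\subsection{NTK Regime}

We recall the model, which \citet{fetrat2026} take from \citet{lee2019}. For unit vectors in $\RR^k$, the kernel is $\vartheta(x^\top x')$, where
\[
\vartheta(u)=\frac{2u(\pi-\arccos u)+\sqrt{1-u^2}}{2\pi k}.
\]
The Gram matrix of the training inputs must be positive definite. The output of one trained network at a unit vector is then Gaussian. Its mean is the kernel interpolant of the data, and its covariance does not depend on the labels.

\begin{proof}[Proof of Theorem~\ref{thm:ntk}]
Take $H$ from~\eqref{eq:H} and train on the examples $(e_i,\Lambda He_i)$ and $(-e_i,-\Lambda He_i)$ for $i\in[k]$, where $\Lambda>0$. We have $\vartheta(1)=1/k$, $\vartheta(-1)=0$ and $\vartheta(0)=1/(2\pi k)$. On coefficient vectors that are odd under $e_i\leftrightarrow-e_i$, the Gram matrix acts as $\frac1kI_k$. On even ones it acts as $\frac1k(1-\frac1\pi)I_k+\frac1{\pi k}\mathbf 1\mathbf 1^\top$. It is therefore positive definite.

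Since $\vartheta(u)-\vartheta(-u)=u/k$, for every unit vector $x$ we have
\[
\sum_ik\Lambda He_i\,\big(\vartheta(x^\top e_i)-\vartheta(-x^\top e_i)\big)=\Lambda Hx .
\]
The left side is a combination of kernel functions at the training inputs, and the right side fits the data. So $\Lambda Hx$ is the kernel interpolant, as observed by \citet{xu2021}.

For $x\in\cX$, each entry of the mean at $x/\|x\|$ thus has the sign of the corresponding entry of $Hx$, and has absolute value at least $\Lambda/(2(D+1)\sqrt k)$. The variances do not depend on $\Lambda$, and $\cX$ is finite. By Chebyshev's inequality and a union bound, for $\Lambda$ large enough in terms of $k$, $D$ and $\delta$, all signs are correct on all of $\cX$ with probability at least $1-\delta$. The proof ends as that of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
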